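\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,array}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stm}[1]{\par\medskip\noindent\textbf{\emph{#1}}:\ }
\newcommand{\fin}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Why $k/\sqrt n$? A sharp distribution-free bound of overfitting for MLP regression with bounded output weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression with a one-hidden-layer $\tanh$ perceptron (MLP) with bounded output weights, i.i.d.\ inputs, and i.i.d.\ noise $\eps$ independent of the inputs. From simulations, Rynkiewicz (2012) recommended choosing the number $k$ of hidden units by adding $Ck/\sqrt n$ to the logarithm of the mean square error (MSE), and asked for a theoretical justification. We give one. For every input law and every non-constant noise law, with no moment condition, redundant units lower the log-MSE by $o(k/\sqrt n)$. Examples with finite variance and at least two redundant units show that no smaller bound holds, even if the input weights are bounded too. If the true MLP has at least two units and the candidates have a fixed maximal size, the criterion is consistent if and only if $t^{4/3}P(|\eps|>t)\to0$. It is strongly consistent if and only if $E|\eps|^{4/3}<\infty$. Among vanishing penalties linear in $k$, with at least three candidate sizes, only those of order $n^{-1/2}$ make the log-MSE consistent for all models with $E|\eps|^{4/3}<\infty$, and none does so for a lower moment.
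\end{abstract}

\section{Introduction}

Choosing the number of hidden units of an MLP is a non-regular problem, because the parameters of a redundant unit cannot be identified. For Gaussian noise and unbounded weights, Fukumizu \cite{Fuk} showed that two redundant units raise the likelihood ratio to order at least $\log n$, where $n$ is the sample size. Rynkiewicz \cite{R12} studied non-Gaussian noise with exponential moments and a compact parameter set. Under a Donsker condition, he obtained that the overfitting of the MSE is $O_P(1/n)$, so that any penalty between $1/n$ and $1$ is consistent. His later paper \cite{R16} needs only a finite noise variance. For MLPs it keeps compactness, and it assumes four moments for the inputs and a linear independence condition. Gassiat and van Handel \cite{GvH} found, under entropy conditions, the minimal likelihood penalty for strong consistency, of order $\log\log n$.

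None of these results singles out the criterion recommended in \cite{R12} after a simulation study,
\[
\log(\mathrm{MSE})+Ck/\sqrt n .
\]
Whether this tuning has a theoretical basis is the question left open in the conclusion of that paper. A threshold $\sqrt n$ appears in Sin and White \cite{SW}, but for another reason, the comparison of misspecified models.

Heavy-tailed noise has mostly been studied for prediction. Han and Wellner \cite{HW} showed that errors with $p$ moments can force a squared error of order $n^{1/p-1}$ on least squares, which then fits a few outliers. Fan, Gu and Zhou \cite{FGZ} studied this effect for ReLU networks. Our results on the MSE without logarithm are the model selection form of their phenomenon. For linear autoregressions, Knight \cite{Kn} found that a criterion based on the log of the residual variance can withstand an infinite variance.

Here we determine how far the theory of \cite{R12} extends once the Donsker condition is dropped. We keep a bound on the output weights, and we assume that the noise is independent of the inputs. The overfitting of the log-MSE is then $o(k/\sqrt n)$ for \emph{every} law of the inputs and every non-constant noise. This bound is the best possible, in $n$ and, for $k\le\sqrt n$, in $k$. It leads to necessary and sufficient conditions for consistency, on the noise and on the penalty, and these conditions select the penalty of \cite{R12}. The reason is easy to state. A bounded network gains about $M$ from an error of size $M$. The logarithm divides this gain by a sum of squares of order $n+M^2$, and $M/(n+M^2)$ is at most $1/(2\sqrt n)$.

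Section 2 sets up the model. Section 3 proves the upper bound and Section 4 the matching lower bound. Section 5 applies both to the number of hidden units. Section 6 computes the limit law of the overfitting for regularly varying noise and unbounded input weights. The standard tools (F1)--(F4) are stated in the appendix.

\section{The model}

For $x\in\R^d$ let
\[
f_\theta(x)=\beta+\sum_{i=1}^k a_i\tanh(w_i^Tx+b_i).
\]
Fix $0<A<\infty$ and $0<W\le\infty$. The set $\Theta_k$ is defined by $\beta\in\R$, $|a_i|\le A$, $\|w_i\|\le W$ and $|b_i|\le W$. Thus $W=\infty$ means that input weights and biases are free, and $\Theta_0$ gives the constant functions. We use two assumptions.
\begin{description}
\item[(H1)] $Y_t=f_0(X_t)+\eps_t$, where $f_0=f_{\theta^0}$, $\theta^0\in\Theta_{k^0}$ and $k^0\ge1$. The sequences $(X_t)$ and $(\eps_t)$ are i.i.d.\ and independent of each other, and $\eps$ is not constant.
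\item[(H2)] $\Delta:=\inf_{\theta\in\Theta_{k^0-1}}\Var\big(f_\theta(X)-f_0(X)\big)>0$.
\end{description}
Assumption (H1) is always in force, and (H2) is used only in Sections 5 and 6. If $W<\infty$, then (H2) says exactly that $k^0$ is minimal.

The optimal intercept satisfies $|\beta|\le|\bar Y|+Ak$. For integrable noise, imposing $|\beta|\le|EY|+1+Ak$ therefore changes nothing for large $n$. In this sense $W<\infty$ is the compact setting of \cite{R12}.

\subsection{Mean square error and criteria}

Put
\[
E_n(k)=\inf_{\theta\in\Theta_k}\frac1n\sum_{t=1}^n\big(Y_t-f_\theta(X_t)\big)^2,
\qquad R_n(k)=\log\frac{E_n(k^0)}{E_n(k)} .
\]
For $k\ge k^0$, the quantity $R_n(k)\geq0$ is the overfitting of the log-MSE. Given $\alpha_n>0$, the three criteria compared in \cite{R12} take the form
\[
\underbrace{E_n(k)+k\alpha_n}_{\text{plain}},\qquad
\underbrace{E_n(k)(1+k\alpha_n)}_{\text{plug-in}},\qquad
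\underbrace{\log E_n(k)+k\alpha_n}_{\text{logarithmic}} .
\]
In each case $\hat k$ is the smallest minimizer over $1\le k\le K$, where $K\ge k^0$.

For $u\in\R^n$, let $\tilde u$ be $u$ minus the average of its coordinates. Let $e$ be the noise vector $(\eps_1,\dots,\eps_n)$ centred in this way, and set
\[
v_n=\|e\|^2/n,\qquad M_n=\|e\|_\infty .
\]
Let $\G_k$ be the set of functions $g=f_\theta-f_0$ with $\theta\in\Theta_k$ and $\beta=\beta^0$. We identify $g$ with the vector $(g(X_t))_{t\le n}$. Minimizing over the intercept gives
\begin{equation}\label{G}
\begin{gathered}
nE_n(k)=\inf_{g\in\G_k}\|e-\tilde g\|^2=nv_n-G_n(k),\\
G_n(k):=\sup_{g\in\G_k}\big(2\langle e,\tilde g\rangle-\|\tilde g\|^2\big).
\end{gathered}
\end{equation}
For $k\ge k^0$ we have $E_n(k)\le v_n$, and $\|\tilde g\|_\infty\le4Ak$ on $\G_k$. In the proofs, $C$ and $c$ denote positive constants that may change from line to line.

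\section{A bound valid for every noise}

The following inequality uses only the exchangeability of the noise. Its proof combines a Bennett-type estimate with the offset argument of \cite{LRS}.

\stm{Inequality}
{\it Fix $k\ge k^0$ and $0<\gamma<1$, and put $Q_n=M_n+n^\gamma(1+v_n)$. There are constants $C$ and $n_0$, depending only on $k,d,A,\gamma$, with the following property. For $n\ge n_0$, any fixed inputs and any exchangeable noise vector, with probability at least $1-n^{-2}$,}
\begin{equation}\label{main}
\sup_{g\in\G_k}\big(2|\langle e,\tilde g\rangle|-\|\tilde g\|^2\big)\le C\,Q_n .
\end{equation}

\stm{Proof}
Condition on the order statistics of the noise. Then $v_n$, $M_n$ and $Q_n$ are fixed, and $e$ is a uniform random permutation of a centred vector. Since $\exp(y)\le1+y+\frac12y^2\exp|y|$,
\[
E\exp(se_1)\le\exp\big(\tfrac12s^2v_n\exp(|s|M_n)\big),\qquad s\in\R.
\]
Let $b=4Ak$, and let $h=h^+-h^-\in\R^n$ satisfy $\|h\|_\infty\le b$. For $\lambda>0$, the Cauchy--Schwarz inequality and negative association (F3) give
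\begin{align*}
E\exp(2\lambda\langle e,h\rangle)
&\le\big(E\exp(4\lambda\langle e,h^+\rangle)\,E\exp(-4\lambda\langle e,h^-\rangle)\big)^{1/2}\\
&\le\prod_{t=1}^n\big(E\exp(4\lambda h_te_1)\big)^{1/2}\\
&\le\exp\big(4\lambda^2v_n\exp(4\lambda bM_n)\,\|h\|^2\big).
\end{align*}
Take $\lambda=\gamma\log n/(8bQ_n)$. Then $\exp(4\lambda bM_n)\le n^{\gamma/2}$, and for $n\ge n_0$,
\[
4\lambda v_nn^{\gamma/2}\le\frac{\gamma}{2b}\,n^{-\gamma/2}\log n\le1 .
\]
Hence $E\exp\big(\lambda(2\langle e,h\rangle-\|h\|^2)\big)\le1$. By Markov's inequality,
\[
P\big(2\langle e,h\rangle-\|h\|^2>LQ_n\big)\le n^{-\gamma L/(8b)} .
\]
Apply this to $h=\pm\tilde g$, where $g$ runs over the net of (F1), which has at most $n^{Ck}$ elements. For a large constant $L$, the union bound is at most $n^{-2}$. Passing from the net to $\G_k$ costs at most $C(1+M_n)\le CQ_n$.
\fin

\stm{Theorem 1}
{\it Assume only (H1).
\begin{enumerate}
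\item[(a)] For fixed $k\ge k^0$, almost surely,
\[
0\le R_n(k)\le\log\big(v_n/E_n(k)\big)=o(n^{-1/2}).
\]
\item[(b)] If $K_n\ge k^0$ and $K_n=o(n/\log n)$, then
\[
\max_{k^0\le k\le K_n}\frac{\sqrt n}{k}\,R_n(k)\stackrel{P}{\longrightarrow}0 .
\]
\end{enumerate}}

\stm{Proof}
(a) By (F4), $v_n\to\Var\eps\in(0,\infty]$ almost surely. If the variance is finite, then $M_n=o(\sqrt n)$. If it is infinite, then $M_n/(nv_n)\le(nv_n)^{-1/2}$ and $v_n\to\infty$. In both cases, taking $\gamma=1/4$,
\begin{equation}\label{Qv}
Q_n/(nv_n)=o(n^{-1/2})\quad\text{almost surely}.
\end{equation}
By the Borel--Cantelli lemma, (\ref{main}) holds for all large $n$. It remains to note that $\log(v_n/E_n(k))=-\log\big(1-G_n(k)/(nv_n)\big)$.

(b) We first show that, for some $c_0>0$,
\begin{equation}\label{floor}
P\big(E_n(K_n)\ge c_0\big)\to1 .
\end{equation}
The variable $\eps_2-\eps_1$ is not constant. So there are $\delta,q>0$ such that $P(|\eps_2-\eps_1-y|>2\delta)\ge q$ for every $y\in\R$. Condition on the inputs and fix $g$. By Hoeffding's inequality, outside an event of probability $\exp(-cn)$, at least $qn/8$ of the pairs $(2s-1,2s)$ satisfy
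\[
|\eps_{2s}-\eps_{2s-1}-(g_{2s}-g_{2s-1})|>2\delta .
\]
The net (F1) of $\G_{K_n}$ has $\exp(o(n))$ elements. Thus, with probability tending to one, the same statement holds for all $g\in\G_{K_n}$, with $\delta$ in place of $2\delta$. Each such pair contributes at least $\delta^2/2$ to $\|e-\tilde g\|^2$, which proves (\ref{floor}).

For a centred vector $u$, let
\[
H(u)=\sup_{w,b}\Big|\sum_tu_t\tanh(w^TX_t+b)\Big| .
\]
For $k\ge k^0$ and $g\in\G_k$ we have $|\langle u,\tilde g\rangle|\le2AkH(u)$. If $u$ is independent of the inputs, then $E[H(u)\mid u]\le C\|u\|$ by (F2).

\emph{Finite variance.} Write $\eps=\eps'+\eps''$ with $\eps'=\eps1_{\{|\eps|\le B\}}$, and correspondingly $e=e'+e''$. For fixed $g$ and $x>0$, Hoeffding's inequality gives
\[
P\big(2\langle e',\tilde g\rangle-\|\tilde g\|^2>x\big)\le P\big(\langle e',\tilde g\rangle>\sqrt x\,\|\tilde g\|\big)\le\exp\big(-x/(2B^2)\big).
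\]
Take a union bound over the nets (F1). With probability tending to one, for all $k^0\le k\le K_n$,
\[
G_n(k)\le C_B\,k\log n+4AkH(e'').
\]
On the event in (\ref{floor}) we have $R_n(k)\le G_n(k)/(c_0n)$. Since $EH(e'')\le C\sqrt n\,(E\eps''^2)^{1/2}$, the result follows by letting first $n$ and then $B$ tend to infinity.

\emph{Infinite variance.} Put $L_n=H(e)/\|e\|=O_P(1)$. Then
\[
\frac{G_n(k)}{nv_n}\le x_k:=\frac{4AkL_n}{\sqrt{nv_n}} .
\]
If $x_k\le1/2$, then $R_n(k)\le2x_k$. If $x_k>1/2$, then $\sqrt n/k<8AL_n/\sqrt{v_n}$, while $R_n(k)\le\log(v_n/c_0)$ on the event in (\ref{floor}). On that event, in both cases,
\[
\frac{\sqrt n}kR_n(k)\le\frac{8AL_n\max\{1,\log(v_n/c_0)\}}{\sqrt{v_n}} .
\]
The right side does not depend on $k$, and it tends to $0$ in probability because $v_n\to\infty$.
\fin

The factor $k$ enters through the total size of the output weights, as in Bartlett \cite{Bar}.

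\section{The bound cannot be improved}

We now let pairs of redundant units isolate one large error. Building a narrow bump from two units is an idea of Fukumizu \cite{Fuk}. When the weights are bounded, we obtain the bump by using very small weights on very large inputs.

\stm{Theorem 2}
{\it Let $d\ge1$, $p\ge1$, $0<W\le\infty$ and $\theta^0\in\Theta_{k^0}$. Let $\delta_n>0$ satisfy $\liminf\delta_n=0$. There are a symmetric noise law with $E|\eps|^p<\infty$, an input law with a positive density, and a subsequence $(n_j)$ with the following property. With probability tending to one along $n=n_j$,
\[
E_n(k^0)-E_n(k)\ge\delta_n\,k\,n^{1/p-1}\qquad\text{for all }\ k^0+2\le k\le n^{1/p}.
\]
If $p\ge2$, the same lower bound holds for $R_n(k)$. If $W=\infty$, any input law with a density can be used.}

\medskip
For $p=2$ the lower bound is $\delta_nk/\sqrt n$. So the $o(\cdot)$ in Theorem 1 cannot be replaced by any rate.

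\stm{Proof}
Choose $n_j$ so that $\delta_{n_j}\le100^{-j}$, $n_j^{1/p}\ge16^j$ and $n_{j+1}\ge2n_j$.

\emph{The noise.} For each $j\ge1$, with probability $4^j/n_j$, the noise equals $\pm t_j$ with a fair sign, where
\begin{equation}\label{noise}
t_j=8^{-j}n_j^{1/p}\ge2^j .
\end{equation}
With the remaining probability it is uniform on $[-1,1]$. Then
\[
E|\eps|^p\le1+\sum_j4^j8^{-jp}<\infty .
\]

\emph{The inputs.} With probability $1/2$, the input is standard Gaussian. With probability $2^{-j-1}$ it is of \emph{type $j$}. This means that its first coordinate is $\exp(n_j^4(1+U))$, with $U$ uniform on $[0,1]$, and its other coordinates are standard Gaussian.

Let $n=n_j$. The following events have probability tending to one.
\begin{itemize}
\item Some index $i\le n$ has an input of type $j$ and $|\eps_i|=t_j$. Indeed, the number of such indices is binomial with mean at least $2^{j-1}$.
\item The logarithms of the first coordinates of the inputs of type $j$ are at mutual distance at least $n$. This fails with probability at most $n^2\cdot2n/n^4$.
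\item The inputs from the Gaussian component satisfy $|x_1|\le n$.
\item $|\bar\eps|\le1$ and $\|e\|\le n^2$.
\end{itemize}
Let $y$ be the logarithm of the first coordinate of $X_i$. The intervals $[n_l^4,2n_l^4]$, $l\neq j$, are at distance at least $n$ from $[n^4,2n^4]$. So every other input satisfies $|x_1|\le\exp(y-n)$ or $x_1\ge\exp(y+n)$. Define
\[
\psi(x)=\tanh\big(x_1\exp(-y+n/2)\big)-\tanh\big(x_1\exp(-y-n/2)\big).
\]
Up to errors of at most $3\exp(-n/2)$, the function $\psi$ equals $1$ at $X_i$ and $0$ at all the other inputs. Its two units have zero biases, and their input weights tend to $0$. They are therefore allowed for large $j$.

If $W=\infty$ and the input law has a density, take any index $i$ with $|\eps_i|=t_j$, and let $z$ be the first coordinate of $X_i$. For large $L$, the function
\[
\psi(x)=\tfrac12\tanh\big(L^2(x_1-z)+L\big)-\tfrac12\tanh\big(L^2(x_1-z)-L\big)
\]
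has the same values on the sample, with the same accuracy.

\emph{The gain.} Choose $g\in\G_{k^0}$ whose residual $\rho=e-\tilde g$ satisfies $\|\rho\|^2\le nE_n(k^0)+1$. Bounded output weights cannot remove the outlier: for large $j$,
\[
|\rho_i|\ge t_j-1-4Ak^0\ge\tfrac34t_j .
\]
Let $m=\lfloor(k-k^0)/2\rfloor\ge k/(3k^0+3)$ and $s=\min(Am,t_j/2)$. Add to the network $m$ copies of $\operatorname{sign}(\rho_i)(s/m)\psi$. The result lies in $\Theta_k$. Since $\|\rho\|$ and $s$ are at most polynomial in $n$, the errors in $\psi$ are negligible, and
\[
nE_n(k)\le\|\rho\|^2-2s|\rho_i|+s^2+1\le nE_n(k^0)-st_j+2 .
\]
For $k\le n^{1/p}$ we have $t_j\ge8^{-j}k$, and hence $s\ge c\,8^{-j}k$. Therefore
\[
E_n(k^0)-E_n(k)\ge c\,64^{-j}\,k\,n^{1/p-1}.
\]
Since $64^{-j}/\delta_{n_j}\to\infty$, the first claim follows. If $p\ge2$, then $v_n$ converges to a finite limit, and $R_n(k)\ge(E_n(k^0)-E_n(k))/v_n$ gives the second.
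\fin

The same bumps show that the range of $k$ in Theorem 1(b) is optimal up to the logarithm. Indeed, if $W=\infty$, the inputs have a density and $|\eps|\le A$, then $E_n(k^0+2n)=0$.

\section{Selecting the number of hidden units}

From now on we assume (H1) and (H2). We first measure the loss caused by a missing unit.

\stm{Lemma}
{\it \begin{enumerate}
\item[(i)] Suppose that $E|\eps|^p<\infty$ for some $p>1$. Almost surely, $G_n(k)=o(n^{1/p})$ for each fixed $k\ge k^0$. Moreover, for large $n$, $E_n(k)\ge v_n+\Delta/3$ for all $k<k^0$.
\item[(ii)] For any noise, almost surely,
\[
\log\big(E_n(1)/E_n(k^0)\big)\le C_1/v_n+o(n^{-1/2}),\qquad C_1=32(Ak^0)^2 .
\]
\end{enumerate}}

\stm{Proof}
(i) Take $\gamma<\min(1/p,1-1/p)$. By (F4), $Q_n=o(n^{1/p})$ almost surely, and (\ref{main}) gives the first claim.

Applied to the noise $2\eps$, inequality (\ref{main}) gives $2\langle e,\tilde g\rangle\le\frac12\|\tilde g\|^2+CQ_n$ on $\G_{k^0}$. So, for $k<k^0$,
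\[
E_n(k)\ge v_n+\frac1{2n}\inf_{g\in\G_{k^0-1}}\|\tilde g\|^2-o(1)=v_n+\frac\Delta2-o(1),
\]
by the uniform law of large numbers (F2).

(ii) Take any $g\in\G_1\subset\G_{k^0}$. By (\ref{main}) with $\gamma=1/4$,
\[
nE_n(1)\le nv_n+2\|\tilde g\|^2+CQ_n\le nv_n+C_1n+CQ_n .
\]
By (\ref{Qv}), this gives $\log(E_n(1)/v_n)\le C_1/v_n+o(n^{-1/2})$. Now add the bound of Theorem 1(a).
\fin

Since $v_n$ stays away from $0$, part (i) implies that, almost surely for large $n$,
\begin{equation}\label{under}
\log\big(E_n(k)/E_n(k^0)\big)\ge c/v_n\qquad\text{for all }k<k^0 .
\end{equation}

\stm{Theorem 3}
{\it Let $\hat k$ minimize $\log E_n(k)+C_0k/\sqrt n$ over $1\le k\le K$, where $C_0>0$ is arbitrary and $K\ge k^0$ is fixed.
\begin{enumerate}
\item[(a)] Almost surely, $\hat k\le k^0$ for large $n$.
\item[(b)] If $k^0\ge2$, then $\hat k\to k^0$ in probability if and only if $t^{4/3}P(|\eps|>t)\to0$ as $t\to\infty$.
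\item[(c)] If $k^0\ge2$, then $\hat k\to k^0$ almost surely if and only if $E|\eps|^{4/3}<\infty$.
\end{enumerate}
Statement (b) remains true for $K=K_n=o(n/\log n)$.}

\stm{Proof}
Theorem 1(a) gives (a). For growing $K_n$, Theorem 1(b) gives $P(\hat k>k^0)\to0$, because $k-k^0\ge k/(k^0+1)$ for $k>k^0$.

Each of the conditions in (b) and (c) implies that $E|\eps|^p<\infty$ for some $p>1$, so (\ref{under}) holds. By (F4), $v_n/\sqrt n\to0$, in probability under (b) and almost surely under (c). Thus $c/v_n$ exceeds $C_0k^0/\sqrt n$, which excludes all $k<k^0$.

For the converses, fix $L$ with $L^2>16C_1/C_0$, and consider the event
\[
B_n=\Big\{\max_{t\le n}|\eps_t|>Ln^{3/4},\ |\eps_1|\le\tfrac12Ln^{3/4}\Big\}.
\]
Since $nv_n\ge\frac12(\eps_t-\eps_1)^2$ for all $t\le n$, on $B_n$ we have $v_n\ge L^2\sqrt n/8$. By part (ii) of the Lemma, almost surely for large $n$, the criterion is then smaller at $1$ than at $k^0$. Hence $\hat k\ne k^0$ on $B_n$.

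If $E|\eps|^{4/3}=\infty$, the second Borel--Cantelli lemma shows that $B_n$ occurs infinitely often. If $\limsup t^{4/3}P(|\eps|>t)>0$, then $\limsup nP(|\eps|>Ln^{3/4})>0$, and so $\limsup P(B_n)>0$.
\fin

It remains to see whether another penalty could do better. Fix $K\ge3$. Call a criterion \emph{universal for $L^p$} if $\hat k\to k^0$ in probability for every model satisfying (H1), (H2), $k^0\le K$ and $E|\eps|^p<\infty$.

\stm{Theorem 4}
{\it Let $d\ge1$, $0<W\le\infty$, $K\ge3$, $p\ge1$ and $\alpha_n\to0$. A criterion is universal for $L^p$ if and only if the corresponding condition below holds, and then $\hat k\to k^0$ almost surely.
\[
\begin{array}{|l|c|l|}
\hline
\text{criterion}&\text{moment}&\text{condition}\\
\hline
\text{plain}&p\ge1&\liminf n^{1-1/p}\alpha_n>0\\
\hline
\text{logarithmic, plug-in}&p\ge2&\liminf n^{1-1/p}\alpha_n>0\\
\hline
\text{logarithmic, plug-in}&1\le p<2&\liminf n^{1/2}\alpha_n>0\ \text{ and}\\
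&&\limsup n^{2/p-1}\alpha_n<\infty\\
\hline
\end{array}
\]}

For finite variance, the smallest universal penalty is therefore $n^{-1/2}$ for all three criteria. For the two criteria that adapt to the size of the noise, the range of universal penalties shrinks as $p$ decreases. At $p=4/3$ it contains only the penalties of exact order $n^{-1/2}$, and for $p<4/3$ it is empty.

\stm{Proof}
The logarithm of the plug-in criterion is $\log E_n(k)+\log(1+k\alpha_n)$. The increments of this penalty are equivalent to those of $k\alpha_n$, so we treat the plug-in and logarithmic criteria together.

\emph{Sufficiency.} Each of the conditions forces $p>1$. For the plain criterion, part (i) of the Lemma excludes both $k>k^0$ and $k<k^0$.

For the other two criteria, the same part gives $R_n(k)=o(n^{1/p-1})$ when $p\ge2$, and Theorem 1(a) gives $R_n(k)=o(n^{-1/2})$ when $p<2$. This excludes $k>k^0$. By (F4), $\alpha_nv_n\to0$ almost surely, so (\ref{under}) excludes $k<k^0$.

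\emph{Necessity of the lower bounds.} Suppose that $\delta_n=n^{1-1/p}\alpha_n$ has lower limit $0$. Apply Theorem 2 with $k^0=1$, a non-constant $f_0$ and $k=3$. Along $n_j$, with probability tending to one, the gain is at least $3\alpha_n$, while the additional penalty is at most $2\alpha_n$. Hence $\hat k\ne1$. This settles the first two rows. For the third row, use the example with $p=2$, whose noise also has every lower moment.

\emph{Necessity of the upper bound.} Let $p<2$. We may assume that $\liminf\sqrt n\,\alpha_n>0$. Suppose that $n_j^{2/p-1}\alpha_{n_j}\ge100^j$ along a subsequence. Thin it so that $n_j^{1/p}\ge16^j$, and take the noise (\ref{noise}). With probability tending to one along $n=n_j$, we have $v_n\ge t_j^2/(2n)$. Hence $\alpha_nv_n\to\infty$ in probability along this subsequence.

Let $X$ be uniform on the points $-1,0,1$ of the first axis, and let
\[
f_0(x)=A\tanh(ux_1+u)-A\tanh(ux_1-u),\qquad u=\min(1,W).
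\]
On these three points $f_0$ has a strict maximum at $0$, whereas every network with one unit is monotone. So (H2) holds with $k^0=2$. By part (ii) of the Lemma, $\log(E_n(1)/E_n(2))=o_P(\alpha_n)$ along $n_j$. Therefore $P(\hat k=2)\to0$ along $n_j$.
\fin

\section{An example: regularly varying noise}

The laws in Theorem 2 were built for the purpose. With free input weights, polynomial overfitting already occurs for Gaussian inputs and Student noise, and its limit law can be computed. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$.

\stm{Theorem 5}
{\it Assume (H1) and (H2), with $W=\infty$ and an input density that is positive on $\R^d$. Suppose that $P(|\eps|>t)$ is regularly varying with index $-\nu$, where $\nu>1$, and choose $s_n$ with $nP(|\eps|>s_n)\to1$. For fixed $r\ge0$,
\[
\frac{n}{s_n}\big(E_n(k^0)-E_n(k^0+r)\big)\ \longrightarrow\ 4A\Big\lfloor\frac r2\Big\rfloor\sum_{j=1}^d\Gamma_j^{-1/\nu}\quad\text{in distribution}.
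\]}

\stm{Proof}
Let $\xi_1\ge\xi_2\ge\cdots$ be the ordered values of $|\eps_t|$, with ties broken at random. Let $Z_1,Z_2,\dots$ be the corresponding inputs. They are i.i.d.\ with the law of $X$, and independent of the noise. For each $J$, the vector $(\xi_j/s_n)_{j\le J}$ converges in distribution to $(\Gamma_j^{-1/\nu})_{j\le J}$; see \cite{Res}. Put $k=k^0+r$ and $m=\lfloor r/2\rfloor$. It suffices to show, for every $r\ge0$, that
\begin{equation}\label{lim}
G_n(k)=4Am\sum_{j\le d}\xi_j+o_P(s_n).
\end{equation}

\emph{Lower bound.} Almost surely, there is an affine function $\ell_0$ that vanishes at $Z_1,\dots,Z_d$ and at no other input. There is also an affine function $\ell_1$ whose value at $Z_j$ is the sign of the corresponding error, for $j\le d$. As $L\to\infty$,
\[
\tanh(L^2\ell_0+L\ell_1)-\tanh(L^2\ell_0-L\ell_1)
\]
tends to twice this sign at $Z_1,\dots,Z_d$, and to $0$ at the other inputs. Adding $m$ such pairs with weight $A$ to $f_0$ gives
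\[
G_n(k)\ge4Am\sum_{j\le d}\xi_j-O_P(1).
\]

\emph{A deterministic claim.} Let $z_1,\dots,z_J$ be points of which no $d+1$ lie on a hyperplane, with $J\ge d$. We claim that, as $\delta\to0$,
\begin{equation}\label{claim}
\sum_{j\le J}c_j\,|g(z_j)-Eg(X)|\le2Am\sum_{j\le d}c_j+o(1),
\end{equation}
uniformly over $1\ge c_1\ge\dots\ge c_J\ge0$ and over $g\in\G_k$ with $\Var g(X)\le\delta$.

To see this, take a sequence of functions $g$ whose variances tend to $0$. Pass to a subsequence along which the $c_j$, the $a_i$ and the values of all units at the $z_j$ converge. We may also assume that each $(w_i,b_i)$ either converges, or tends to infinity with a limiting direction. In the first case we call the unit \emph{regular}. In the second case the unit tends either to a constant, or to the sign of an affine function outside the hyperplane $\mathcal H$ on which that function vanishes.

The limit of $g$ is constant almost everywhere, since the input density is positive. So it has no jump across any such $\mathcal H$. This means that the limiting output weights of the $n_{\mathcal H}$ units attached to $\mathcal H$, taken with suitable signs, add up to zero. Hence their absolute values add up to at most $2A\lfloor n_{\mathcal H}/2\rfloor$, and these units contribute nothing outside $\mathcal H$.

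The regular units therefore represent $f_0$ up to a constant. By (H2) there are at least $k^0$ of them, so $\sum_{\mathcal H}n_{\mathcal H}\le r$. Moreover,
\[
\lim|g(z_j)-Eg(X)|\le\sum_{\mathcal H\ni z_j}2A\lfloor n_{\mathcal H}/2\rfloor .
\]
Each hyperplane contains at most $d$ of the $z_j$, and (\ref{claim}) follows.

\emph{Upper bound.} Fix $J\ge d$. Write the noise vector as $u+u'$, where $u$ keeps the $J$ errors of largest absolute value. Then
\[
G_n(k)\le\sup_{g\in\G_k}\big(2\langle u,\tilde g\rangle-\tfrac12\|\tilde g\|^2\big)+\sup_{g\in\G_k}\big(2\langle u',\tilde g\rangle-\tfrac12\|\tilde g\|^2\big).
\]
The vector $2u'$ is exchangeable. By (\ref{main}), with probability tending to one, the second supremum is at most
\[
C\xi_{J+1}+Cn^\gamma\Big(1+\frac1n\sum_t\eps_t^2\Big),
\]
where $C$ does not depend on $J$. We have $s_n=n^{1/\nu+o(1)}$ and $\max(2/\nu-1,0)<1/\nu$. So by (F4) the last term is $o_P(s_n)$ if $\gamma$ is small.

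In the first supremum, only functions with $\|\tilde g\|^2\le16AkJ\xi_1=o_P(n)$ give a positive value. By (F2), uniformly over these functions, $\Var g(X)=o_P(1)$ and the sample mean of $g$ is $Eg(X)+o_P(1)$. The law of $(Z_1,\dots,Z_J)$ does not depend on $n$, and these points are almost surely in general position. So (\ref{claim}), with $c_j=\xi_j/\xi_1$, bounds the first supremum by $4Am\sum_{j\le d}\xi_j+o_P(s_n)$.

Finally, $\Gamma_{J+1}^{-1/\nu}\to0$ as $J\to\infty$. This proves (\ref{lim}).
\fin

Take Student noise with $\nu>1$ degrees of freedom, and $r\ge2$. Dividing the gain by $nv_n$ gives the exact order in probability of the overfitting:
\[
\begin{array}{|c|c|c|c|}
\hline
&1<\nu<2&\nu=2&\nu>2\\
\hline
R_n(k^0+r)&n^{-1/\nu}&n^{-1/2}/\log n&n^{1/\nu-1}\\
\hline
\end{array}
\]
The exponent reaches its maximum $-1/2$ at $\nu=2$. All these orders exceed $\log n/n$. So, in the setting of Theorem 5 with $K\ge k^0+2$, the logarithmic criterion with a BIC penalty selects $k^0$ with probability tending to zero, for every $\nu>1$. By Theorem 3, when $k^0\ge2$, the penalty $C_0k/\sqrt n$ is consistent exactly for $\nu>4/3$.

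\section{Conclusion}

With the criterion $\log(\mathrm{MSE})+Ck/\sqrt n$, consistency survives the removal of the Donsker condition, of the exponential moments and of the bound on the input weights. It survives down to a noise moment of order $4/3$. A smaller penalty overfits for some model with finite variance, and a larger one underfits for some model with a moment of order $4/3$. In this sense the tuning found empirically in \cite{R12} is the optimal one.

These are worst-case statements. Under the hypotheses of \cite{R12} or \cite{R16}, much smaller penalties remain consistent. Our lower bound needs two redundant units and holds along a subsequence, and for bounded input weights it uses inputs with extremely heavy tails. We have not determined the worst case for a single redundant unit, nor treated noise that depends on the inputs.

\section*{Appendix}

\textbf{(F1) Nets.} For $n\ge2$, $k^0\le k\le n$ and any inputs, $\G_k$ has a subset of at most $n^{Ck}$ elements that approximates each $g\in\G_k$ within $n^{-3}$ at every input. Here $C$ depends only on $d$ and $A$.

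Indeed, cut $[-1,1]$ and $[-A,A]$ into intervals of length at most $\eta=n^{-4}/(A+1)$. The intervals containing the $n$ values $\tanh(w^TX_t+b)$ are determined by the signs of $O(n/\eta)$ affine functions of $(w,b)\in\R^{d+1}$. There are at most $(Cn/\eta)^{d+1}$ such sign patterns. Keep one network for each realized choice of patterns and of intervals for the $a_i$. Two networks with the same choice differ by at most $k(A+1)\eta\le n^{-3}$ at every input. Replacing $g$ by its representative changes $\pm2\langle e,\tilde g\rangle-\|\tilde g\|^2$ by at most $C(1+M_n)$.

\medskip\noindent
\textbf{(F2) Uniform entropy.} The functions $\tanh(w^Tx+b)$ form a bounded VC-subgraph class, since they are monotone transforms of a finite-dimensional vector space. Their $L^2$ covering numbers are therefore polynomial, uniformly over probability measures \cite[Section 2.6]{VW}. This has two consequences.

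First, for fixed $k$, the classes $\G_k$ and $\{g^2:g\in\G_k\}$ satisfy the uniform strong law of large numbers.

Second, $EH(u)\le C\|u\|$ for every fixed $u$ with $\sum_tu_t=0$. Indeed, the sum defining $H(u)$ has mean zero, so it can be symmetrized. Dudley's entropy bound then applies, with the probability measure $\|u\|^{-2}\sum_tu_t^2\delta_{X_t}$; see \cite[Sections 2.2--2.3]{VW}.

\medskip\noindent
\textbf{(F3) Negative association} \cite{JP}. Let $(e_1,\dots,e_n)$ be a uniform random permutation of a fixed vector. If the functions $\varphi_t\ge0$ are all non-decreasing, or all non-increasing, then
\[
E\prod_t\varphi_t(e_t)\le\prod_tE\varphi_t(e_t).
\]

\noindent
\textbf{(F4) Laws of large numbers.} We have $v_n=\frac1{2n^2}\sum_{s,t}(\eps_s-\eps_t)^2$. The strong law, with truncation when the variance is infinite, gives $v_n\to\Var\eps\in(0,\infty]$ almost surely.

If $E|\eps|^p<\infty$, then $M_n=o(n^{1/p})$ almost surely. If moreover $p<2$, the Marcinkiewicz--Zygmund law gives
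\[
v_n\le\frac1n\sum_t\eps_t^2=o(n^{2/p-1})\quad\text{almost surely}.
\]
If $p<2$ and only $t^pP(|\eps|>t)\to0$, the last relation holds in probability, by truncation at $n^{1/p}$.

\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{Bar} P. L. Bartlett, The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network, \emph{IEEE Trans. Inform. Theory} 44 (1998) 525--536.
\bibitem{FGZ} J. Fan, Y. Gu, W.-X. Zhou, How do noise tails impact on deep ReLU networks?, arXiv:2203.10418.
\bibitem{Fuk} K. Fukumizu, Likelihood ratio of unidentifiable models and multilayer neural networks, \emph{Ann. Statist.} 31 (2003) 833--851.
\bibitem{GvH} E. Gassiat, R. van Handel, Consistent order estimation and minimal penalties, \emph{IEEE Trans. Inform. Theory} 59 (2013) 1115--1128.
\bibitem{HW} Q. Han, J. A. Wellner, Convergence rates of least squares regression estimators with heavy-tailed errors, \emph{Ann. Statist.} 47 (2019) 2286--2319.
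\bibitem{JP} K. Joag-Dev, F. Proschan, Negative association of random variables with applications, \emph{Ann. Statist.} 11 (1983) 286--295.
\bibitem{Kn} K. Knight, Consistency of Akaike's information criterion for infinite variance autoregressive processes, \emph{Ann. Statist.} 17 (1989) 824--840.
\bibitem{LRS} T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, \emph{Proc. COLT} (2015).
\bibitem{Res} S. I. Resnick, \emph{Extreme Values, Regular Variation, and Point Processes}, Springer, 1987.
\bibitem{R12} J. Rynkiewicz, General bound of overfitting for MLP regression models, arXiv:1201.0633 (2012).
\bibitem{R16} J. Rynkiewicz, Asymptotics for regression models under loss of identifiability, \emph{Sankhy\=a A} 78 (2016); arXiv:1309.3912.
\bibitem{SW} C.-Y. Sin, H. White, Information criteria for selecting possibly misspecified parametric models, \emph{J. Econometrics} 71 (1996) 207--225.
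\bibitem{VW} A. W. van der Vaart, J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\end{thebibliography}
\end{footnotesize}
\end{document}
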